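# Sparse Factorizations of Product-Convolution Operators in Wavelet Bases: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escande and Weiss showed that the wavelet matrix of a product-convolution operator on $N$ pixels in dimension $d$, with kernels of smoothness $\alpha$ and bounded multipliers, is within $\eta$ of a matrix with $O(N\log N\,\eta^{-d/\alpha})$ entries. We study how far this can be improved when the output may be a product of $q$ sparse matrices. For fixed $q\ge2$ and a fixed expansion order, we construct factors with
$$O\Big(N L_q(N)+N\eta^{-\gamma/\lceil q/2\rceil}\log^7(1/\eta)\Big)$$
entries, where $\gamma=2d/(d+2\alpha)$, $L_2=\log^*$, $L_3=\log^{**}$, and so on. The first term is necessary, with no restriction on the factors. The second is necessary up to logarithms when the wavelets are smooth enough, $\eta^{-\gamma}\le N$, and the factorization is as numerically stable as ours. At fixed precision and with a free number of factors, the worst-case optimum is of order $N$ times the inverse Ackermann function.

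## 1 Introduction

Iterative solvers apply the same linear operator many times, so it pays to precompute a cheap representation of it. Wavelet compression [3, 7] produces a single sparse matrix. Fast transforms, whether designed [8] or learned [15], use products of many. A product of $q$ sparse matrices is applied in $q$ sequential passes, at a cost equal to its total number of entries. The objective of this paper is to find the trade-off between these two quantities for product-convolution operators written in a wavelet basis.

**Product-convolution expansions.** These are the operators
$$Hf=\sum_{k=1}^m u_k\star(v_k\odot f),\tag{1.1}$$
where $\star$ is the convolution and $\odot$ the pointwise product on a periodic $d$-dimensional grid of $N$ pixels. They are a standard model for spatially varying blurs.

**Wavelet decompositions.** Let $\Psi$ be an orthogonal wavelet basis and $\Theta=\Psi^*H\Psi$. Escande and Weiss [12] write $\Theta=\sum_kA_kB_k$, where $A_k$ and $B_k$ represent the convolutions and the multipliers. They threshold $A_k$ and expand the products. For kernels of smoothness $\alpha$ and fixed $m$, this gives an $\eta$-approximation in spectral norm with $O(N\log N\,\eta^{-d/\alpha})$ entries, in $O(N\log^2N\,\eta^{-d/\alpha})$ operations [12, Theorem 3.1 and Lemma 5.9]. They suggest that regularity of the multipliers could remove the logarithm.

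Stopping their algorithm before the products are expanded leaves two factors with $O(N\log N+N\eta^{-d/\alpha})$ entries. This raises the question of what the best two, three or $q$ factors achieve when the multipliers are only bounded.

**Sparse factorizations.** Products of $q$ sparse matrices are also known as layered linear circuits of depth $q$; see [14] for an overview. Slightly superlinear lower bounds are known for superconcentrators, matrix multiplication and good codes [10, 17, 19, 11]. In that hierarchy, $\log^*N$ first appears at depth four, and each further star takes two layers. Stronger bounds for Fourier transforms and convolutions restrict the coefficients [18, 5] or the conditioning [1]. For instance, the unnormalized Fourier matrix of order $n$ needs $\Omega(qn^{1+1/q})$ bounded coefficients [18].

**The contribution.** Set $\gamma=2d/(d+2\alpha)$. For fixed $m$, we obtain the following numbers of entries per pixel, omitting powers of $\log(1/\eta)$.

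| Factors | Entries per pixel |
|---|---|
| 1, from [12] | $\log N\cdot\eta^{-d/\alpha}$ |
| 2 | $\log^*N+\eta^{-\gamma}$ |
| 3 | $\log^{**}N+\eta^{-\gamma/2}$ |
| 4 | $\log^{***}N+\eta^{-\gamma/2}$ |
| fixed $q\ge2$ | $L_q(N)+\eta^{-\gamma/\lceil q/2\rceil}$ |

We prove a lower bound for each term.

- The term $L_q(N)$ is needed for the single multiplier $v(x)=(-1)^{x_1}$, at precision $1/2$, whatever the factors. Each new factor thus gains exactly one star, and no product of sparse matrices has linear size.
- For smooth wavelets and stable factorizations, the exponent $\gamma/\lceil q/2\rceil$ cannot be lowered. It improves only with every second factor.

The tools are classical. The first bound adapts the degree-gap method of [10, 17, 19], and the matching recursion resembles those for prefix sums [6]. The second uses a chaining estimate in the manner of [20, 13]. The construction combines the non-standard form [3], sectioned convolution [21] and Maurey's sampling argument [16]. Replacing $\alpha$ by $\alpha+d/2$ is the gain familiar from sparse trigonometric approximation [9], and a related exponent occurs for circulant matrices in [4]. To our knowledge, the two trade-offs are new.

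## 2 Preliminaries

Let $\Omega=(\mathbb Z/2^J\mathbb Z)^d$ with $J\geq1$, and let $N=2^{Jd}$. We write $|\cdot|$ for the periodic sup-distance, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\operatorname{nnz}$ for the number of non-zero entries. Logarithms are in base 2. The constants $c,C>0$ depend only on $d$, $\alpha$ and the wavelet. In particular, they do not depend on $q$.

### 2.1 Orthogonal wavelet bases

We use periodized, isotropic, separable discrete wavelets. Their filters come from a real, bounded, compactly supported orthonormal scaling function $\varphi$.

Scales are numbered by their *level*, from $i=1$ (finest) to $i=J$ (coarsest). Let $\mathcal T_i=(\mathbb Z/2^{J-i}\mathbb Z)^d$ and $N_i=2^{-id}N$. For $e\in\{0,1\}^d$, the matrix $\Psi_i^e$ has columns $\psi^e_{i,l}=\psi^e_{i,0}(\cdot-2^il)$, $l\in\mathcal T_i$. The scaling functions form $\Phi_i=\Psi_i^0$, and $\Phi_0=\mathrm{Id}$.

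Let $\Lambda_i$ be the set of indexes $\lambda=(i,e,l)$ with $e\ne0$, the constant function being added to $\Lambda_J$. Put $x_\lambda=2^il$. For a set $I$ of levels, $\Psi_I$ denotes the corresponding columns of $\Psi$. We use two properties.

**(W1)** The function $\psi^e_{i,l}$ is supported within distance $C2^i$ of $2^il$, and is bounded by $C2^{-id/2}$.

**(W2)** The $\ell^2$ distance between $\psi^e_{i,l}$ and its translate by one pixel tends to $0$ as $i\to\infty$, uniformly in $J\ge i$.

Indeed, before periodization, a one-dimensional discrete wavelet is the coefficient sequence of $2^{-i/2}\psi(2^{-i}\cdot)$ in the orthonormal family $\varphi(\cdot-x)$, and likewise for scaling functions. This gives (W1), while (W2) is the continuity of translations in $L^2$. Periodization superposes a bounded number of terms.

By (W1), a function of level $i$ overlaps at most $C_0$ functions of any given level $i'\ge i$, for some constant $C_0$. It overlaps at most $C2^{(i-i')d}$ functions of level $i'<i$.

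### 2.2 Factorizations

**Definition 2.1.** A *$q$-factorization* is a product $F=F_q\cdots F_1$ of complex matrices with arbitrary inner dimensions. Its *size* is $\sum_r\operatorname{nnz}F_r$ and its *gain* is $\prod_r\|F_r\|$.

The gain bounds the effect on the output of relative errors made between the passes. Three rules will be used repeatedly.

**(F1)** Size and gain are subadditive. To add factorizations of gains $\Gamma_j$, rescale each so that its first and last factors have norm $\sqrt{\Gamma_j}$ and the others have norm 1. Then stack the first factors vertically, the last ones horizontally and the others diagonally. For $q=1$, simply add the matrices.

**(F2)** Taking adjoints, deleting rows or columns, and inserting zero rows or columns increase neither size nor gain.

**(F3)** If $F$ has at most $s$ entries per column, then $\operatorname{nnz}(FM)\le s\operatorname{nnz}M$. If it has at most $s$ entries per row, the same bound holds for $MF$.

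### 2.3 Slowly growing functions

For integers $t\ge0$, define
$$E_1(t)=2^t,\qquad E_{q+1}(0)=1,\qquad E_{q+1}(t+1)=E_q(E_{q+1}(t)).$$
These numbers are powers of two. Induction on $q$ gives
$$E_q(t+1)\ge2E_q(t),\qquad E_q(t)\ge2^t.\tag{2.1}$$
Set
$$L_q(N)=\min\{t:E_q(t)\ge N\},\qquad \mathfrak a(N)=\min\{q\ge2:E_q(3)\ge N\}.$$
Thus $L_1=\lceil\log\rceil$, and $L_{q+1}(N)$ counts the applications of $L_q$ needed to bring $N$ down to 1. The function $\mathfrak a$ is an inverse Ackermann function.

## 3 Main results

### 3.1 Assumptions

Kernels and multipliers are real. We let $U$ be the convolution with $u$, and set $V=\operatorname{diag}(v)$, $A=\Psi^*U\Psi$ and $B=\Psi^*V\Psi$. Fix $\alpha>0$ and put
$$\beta=\alpha+d/2,\qquad\gamma=d/\beta.$$

**Definition 3.1.** The norm $\|u\|_\alpha$ is the least constant such that, for all $\lambda\in\Lambda_i$ and $\mu\in\Lambda_{i'}$,
$$|A[\lambda,\mu]|\le\|u\|_\alpha\,2^{-\beta|i-i'|}\big(1+2^{-\max(i,i')}|x_\lambda-x_\mu|\big)^{-d-\alpha}.$$

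By (W1), this describes the class $\mathcal A_\alpha$ of [12, Definition 3.1], up to constants.

**Assumption 3.1.** The operator $H$ has the form (1.1), with $\sum_k\|u_k\|_\alpha\|v_k\|_\infty\le1$.

The next assumption is needed only in Theorem 3.3.

**Assumption 3.2.** The mother wavelet has $\lceil\alpha\rceil$ vanishing moments. The function $\varphi$ has a derivative of order $\lceil\alpha\rceil-1$, which is Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$.

### 3.2 The algorithm and its guarantees

> **Algorithm 1.** For each term of (1.1), normalized so that $\|u\|_\alpha=\|v\|_\infty=1$, and skipped if $\|U\|\le\eta$:
>
> 1. Truncate $A$ to a matrix $A^G$, with $G$ of order $\log(1/\eta)$.
> 2. On the $9G$ finest levels, write $U$ as a sum of convolutions between sub-bands. Factor each with short Fourier transforms and sample the middle factor.
> 3. On the other levels, store the sub-bands of $A^GB$ close to the diagonal.
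> 4. Route the remaining sub-bands through a wavelet transform made of $q$ factors.
>
> Return the weighted sum of all these factorizations, formed as in (F1).

**Theorem 3.1.** *Let $q\ge2$ and $0<\eta\le1/2$. Under Assumption 3.1, Algorithm 1 returns a $q$-factorization $F$ with $\|\Theta-F\|\le\eta$. Its size is at most*
$$CmqN\Big(L_q(N)+\eta^{-\gamma/\lceil q/2\rceil}\log^7(1/\eta)\Big),\tag{3.1}$$
*and its gain is at most $C(\log N)^{d+1}\sum_k\|U_k\|\,\|v_k\|_\infty$. The expected number of arithmetic operations is at most $C\log^3N$ times (3.1).*

**Remark 3.1.** Evaluating (1.1) by unitary fast Fourier transforms has gain at most $\sum_k\|U_k\|\|v_k\|_\infty$. Theorem 3.1 preserves this bound up to a logarithmic factor.

### 3.3 Lower bounds

**Theorem 3.2.** *Let $Hf=v\odot f$ with $v(x)=(-1)^{x_1}$. This operator satisfies Assumption 3.1 for every $\alpha$. For every $q\ge1$, any $q$-factorization $F$ with $\|\Theta-F\|\le1/2$ has size at least*
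$$cN\big(q+L_q(N)\big).$$

**Corollary 3.1.** *Fix $m$ and $0<\eta\le1/2$. In the worst case under Assumption 3.1, the least size of a $q$-factorization within $\eta$ of $\Theta$ is of order $NL_q(N)$ for each fixed $q\ge2$. When $q$ is free, it is of order $N\mathfrak a(N)$.*

**Remark 3.2.** The fast wavelet transform applies the matrix of Theorem 3.2 in $O(N)$ operations. There is no contradiction: it uses about $\log N$ passes and carries finished coefficients for free, whereas a matrix factor pays one entry for each. For fixed $q$, this convention changes sizes by a factor of at most $q$.

**Theorem 3.3.** *Suppose that Assumption 3.2 holds and that $N^{-1/\gamma}\le\eta\le c$. There is a convolution $H=U$ with $\|u\|_\alpha\le1$ that has the following property. For all $q\ge1$ and $\kappa\ge1$, any $q$-factorization $F$ with $\|\Theta-F\|\le\eta$ and gain at most $\kappa\|U\|$ has size at least*
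$$\frac{c\,N\,\eta^{-\gamma/\lceil q/2\rceil}}{\kappa^3\log^{10}(1/\eta)}.$$

**Remark 3.3.** Taking $\eta=N^{-1/\gamma}$ shows that, under Assumption 3.2, the exponent in Theorem 3.1 cannot be lowered, even if its size and gain may grow by powers of $\log N$.

The proof needs the gain to be measured relative to $\|U\|$, since the kernel we construct has $\|U\|\le C\eta\log(1/\eta)$. We do not know whether unstable factorizations allow a smaller exponent. For the Walsh–Hadamard matrix, unrestricted circuits are known to beat the bounded-coefficient lower bound [2].

## 4 Proofs of the main results

The upper bound treats two effects separately.

- Interactions between distant levels cause the growth in $N$. They reduce to wavelet transforms (Section 4.2).
- Interactions between distant positions at fine levels cause the growth in $1/\eta$. They reduce to convolutions (Section 4.3).

Section 4.4 assembles these pieces. Sections 4.5 and 4.6 prove the lower bounds.

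### 4.1 Structure of $A$

The first lemma is standard; see [7, Section 4.6].

**Lemma 4.1.** *Let $\|u\|_\alpha\le1$ and let $G\ge1$ be an integer. Let $A^G$ retain the entries of $A$ with $|i-i'|\le G$ and $|x_\lambda-x_\mu|\le2^{G+\max(i,i')}$. Then $\|A\|\le C$ and $\|A-A^G\|\le C2^{-\alpha G}$. Moreover, $A^G$ has at most $C2^{2Gd}$ entries per row and column.*

*Proof.* Fix two levels with $|i-i'|=g$, and consider the entries with $2^{-\max(i,i')}|x_\lambda-x_\mu|\ge\rho$. Their absolute sums over the coarser index are at most $C2^{-\beta g}(1+\rho)^{-\alpha}$. Over the finer index, the bound is $2^{gd}$ times larger. By Schur's test, these entries form a matrix of norm at most $C2^{-\alpha g}(1+\rho)^{-\alpha}$.

Blocks with the same value of $i-i'$ share no row or column. Summing over this value proves both norm bounds. A row or column of $A^G$ has at most $C\sum_{g\le G}2^{(G+g)d}$ entries. ∎

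Let $T_i^{e,e'}=(\Psi_i^e)^*U\Psi_i^{e'}$. This is a convolution on $\mathcal T_i$, of norm at most $\|U\|$. Telescoping the operators $\Phi_i\Phi_i^*U\Phi_i\Phi_i^*$ gives the non-standard form [3]:
$$U=\sum_{i=1}^J\sum_{e,e'}\Psi_i^e\,T_i^{e,e'}(\Psi_i^{e'})^*,\tag{4.1}$$
where the pair $(e,e')=(0,0)$ occurs only for $i=J$.

**Lemma 4.2.** *If $\|u\|_\alpha\le1$, the kernel $w$ of each $T_i^{e,e'}$ in (4.1) satisfies*
$$|w[l]|\le C\log(2+|l|)\,(1+|l|)^{-d-\alpha}.\tag{4.2}$$

*Proof.* For $i=J$, the matrix is a scalar bounded by $\|U\|$. If $e$ and $e'$ are both non-zero, use Definition 3.1. Otherwise, expand the scaling function on the wavelets of levels $i+g$, $g\ge1$. By (W1), each level contributes $O(1)$ coefficients. They are bounded by $C2^{-gd/2}$ and located within distance $C2^{i+g}$. Hence
$$|w[l]|\le C\sum_{g\ge1}2^{-(d+\alpha)g}(1+2^{-g}|l|)^{-d-\alpha}=C\sum_{g\ge1}(2^g+|l|)^{-d-\alpha},$$
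which gives (4.2). ∎

### 4.2 A wavelet transform with $q$ factors

For $0\le a<b\le J$, let $W_{a,b}=\Psi_{(a,b]}^*\Phi_a$. Wavelets of level greater than $a$ lie in the range of $\Phi_a$, so
$$\Psi_{(a,b]}^*=W_{a,b}\Phi_a^*.\tag{4.3}$$

**Lemma 4.3.** *If $2^{b-a}\le E_q(t)$, then $W_{a,b}$ has a $q$-factorization of gain at most $b-a$ in which every factor has at most $C_0tN_a$ entries. The first factor has at most $C_0t$ entries per column.*

*Proof.* For $q=1$ we have $b-a\le t$, and $W_{a,b}$ itself is suitable.

Assume the result for $q$, and let $2^{b-a}\le E_{q+1}(t)$. Define
$$a_r=\min\big(b,\;a+\log E_{q+1}(r)\big),\qquad0\le r\le t.$$
Then $a_0=a$ and $a_t=b$. By (4.3), the rows of $W_{a,b}$ split into at most $t$ blocks
$$W_{a_r,a_{r+1}}\,(\Phi_{a_r}^*\Phi_a),\qquad a_r<b.$$
The right factor has norm at most 1 and at most $C_0$ entries per column.

For the left factor, put $t_r=2^{a_r-a}=E_{q+1}(r)$. Since $2^{a_{r+1}-a_r}\le E_{q+1}(r+1)=E_q(t_r)$, the induction hypothesis applies. It gives $q$ factors, each with at most $C_0t_rN_{a_r}\le C_0N_a$ entries, and a gain of at most $a_{r+1}-a_r$. Adding the blocks by (F1) completes the induction. ∎

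### 4.3 Factoring the convolutions

We write $\hat w(\xi)=\sum_lw[l]e^{-\mathrm i\xi\cdot l}$. The following is Maurey's argument [16].

**Lemma 4.4.** *Let $w:\mathbb Z^d\to\mathbb C$ be supported in $[-\rho,\rho]^d$, with $\rho\ge2$ and $\|w\|_1\le\sigma$. Let $\tau>0$. Draw $r=\lceil C\sigma^2\tau^{-2}\log\rho\rceil$ independent vectors, equal to $\sigma\operatorname{sgn}(w[l])\delta_l$ with probability $|w[l]|/\sigma$ and to zero with the remaining probability. With probability at least $1/2$, their mean $w'$ satisfies $\|\hat w-\hat w'\|_\infty\le\tau$.*

*Proof.* By Bernstein's inequality for trigonometric polynomials, the supremum is at most twice the maximum over a uniform grid of $(C\rho)^d$ frequencies. At each of them, $\hat w'$ is a mean of $r$ independent variables bounded by $\sigma$, with expectation $\hat w$. Hoeffding's inequality and a union bound make the maximum at most $\tau/2$ with probability at least $1/2$. ∎

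Success can be checked on that grid by a fast Fourier transform, and we redraw until it occurs.

**Lemma 4.5.** *Let $T$ be a convolution on $\mathcal T_i$ satisfying (4.2). Let $p\ge0$ be an integer and $0<\epsilon\le1/2$. Put $s=\epsilon^{-\gamma/(p+1)}$ and $\ell=\log(1/\epsilon)$. There is a $(2p+1)$-factorization within $\epsilon$ of $T$, with gain at most $CJ^d(\|T\|+\epsilon)$, such that:*

- *the middle factor has at most $C\ell^3sN_i$ entries, and is a convolution if $p=0$;*
- *the other factors have at most $Cs$ entries per row and column.*

*Proof.* Let $n=2^{J-i}$, and regard $w$ as a function on $\mathbb Z^d$ supported in $[-n/2,n/2)^d$. Discard its entries beyond the radius $C\epsilon^{-2/\alpha}$. This changes $T$ by at most $\epsilon/2$. Call the result $T'$. Its kernel, still denoted by $w$, is bounded by $C\ell(1+|l|)^{-d-\alpha}$.

*Sectioning.* Put $R=\epsilon^{-1/\beta}$, so that $R^d=s^{p+1}$. Let $P$ be the largest power of two not exceeding $\min(n,R^{p/(p+1)})$. Cut the kernel into blocks $w_b[x]=w[Pb+x]$, $x\in[0,P)^d$, and cut the signal in the same way. The convolution of two blocks is supported in $[0,2P)^d$, so it can be computed modulo $2P$. Therefore $T'=XZY$, where:

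- $Y$ pads each signal block to side $2P$ and applies the unitary Fourier transform;
- $Z$ convolves in the block index, separately for each of the $(2P)^d$ frequencies $\xi$, with the kernel $z_\xi[b]=\hat w_b(\xi)$;
- $X$ inverts the transforms and adds the overlapping blocks.

We have $\|Y\|=1$ and $\|X\|\le2^{d/2}$. If $p=0$, then $P=1$ and we take instead $X=Y=\mathrm{Id}$, with the single kernel $z_0=w$.

If $p\ge1$, the Cooley–Tukey decomposition [8] splits the Fourier transform into $p$ unitary factors. Each has at most $2^{d\lceil\log(2P)/p\rceil}\le4^ds$ entries per row and column. Absorbing the padding and the final additions gives the required factors of $X$ and $Y$.

*Sampling.* Keep the entries $z_\xi[b]$ with $|b|\le2R/P$. If $P=n$, these include all the non-zero ones, of which there are at most $2^d$. Otherwise $(R/P)^d\le2^ds$, so we keep at most $Cs$ entries for each $\xi$.

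In the latter case, let $\sigma_\xi$ be the $\ell^1$ norm of the remaining entries. Minkowski's inequality and Parseval's identity give
$$\big(\operatorname{mean}_\xi\sigma_\xi^2\big)^{1/2}\le\sum_{|b|>2R/P}\|w_b\|_2\le C\ell P^{-\beta}(R/P)^{-\alpha}=C\ell\epsilon(R/P)^{d/2}\le C\ell\epsilon\sqrt s.$$
Apply Lemma 4.4 to each non-zero remainder, with $\tau=2^{-1-d/2}\epsilon$. This uses at most $1+C\ell\sigma_\xi^2/\epsilon^2$ entries, hence at most $C\ell^3s$ on average over $\xi$. The resulting matrix $Z'$ has at most $C\ell^3sN_i$ entries, and $\|T-XZ'Y\|\le\epsilon$.

*Gain.* The matrix $Z$ is normal. Its eigenvalues are the sums $\sum_lw[l]\chi[l]$, where
$$\chi[Pb+x]=e^{-\mathrm i\theta\cdot b-\mathrm i\xi\cdot x}=e^{-\mathrm i\theta\cdot(Pb+x)/P}\,e^{\mathrm i(\theta/P-\xi)\cdot x},\qquad\theta\in\frac{2\pi P}{n}\mathbb Z^d.$$
The first factor is a character of $\mathcal T_i$. The second is $P$-periodic. Its Fourier coefficients are samples of a normalized Dirichlet kernel, and their absolute sum is at most $C\log^d(2P)\le CJ^d$. Thus $\chi$ is a combination of characters with total weight at most $CJ^d$, which gives $\|Z\|\le CJ^d\|T'\|$. Finally, $\|Z'\|\le\|Z\|+\epsilon$. ∎

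### 4.4 Assembling the factors

*Proof of Theorem 3.1.* By homogeneity and (F1), it suffices to treat $m=1$ with $\|u\|_\alpha=\|v\|_\infty=1$. If $\|U\|\le\eta$, return zero. Otherwise, choose an integer $1\le G\le C\log(1/\eta)$ with $\|A-A^G\|\le\eta/4$. Then $\|A^G\|\le2\|U\|$. Set $K=9G$ and $t=L_q(N)$.

Denote row levels by $i$ and column levels by $i'$. The *fine block* is the part where $i,i'\le K$. We approximate the fine block of $\Theta$ within $\eta/2$, and we represent the rest of $A^GB$ exactly. Zeroing a block of a matrix at most doubles its norm, so the total error is at most $\eta$.

*The fine block.* The terms of (4.1) with level greater than $K$ are annihilated by $\Psi_{[1,K]}^*$. The fine block is therefore a sum of at most $4^d\min(K,J)$ matrices
$$\big(\Psi_{[1,K]}^*\Psi_j^e\big)\;T_j^{e,e'}\;\big((\Psi_j^{e'})^*V\Psi_{[1,K]}\big).$$
Each outer matrix has norm at most 1 and, by (W1), at most $CKN$ entries.

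Apply Lemma 4.5 with $p=\lceil q/2\rceil-1$ and $\epsilon=\eta/(2\cdot4^dK)$. Merge the left matrix into the last factor. If $q$ is odd, also merge the right matrix into the first factor. In both cases there are exactly $q$ factors.

Since $\gamma<2$, we have $s\le CK^2\eta^{-\gamma/\lceil q/2\rceil}$. By (F3), the total size is at most
$$CK\big(q+K\log^3(1/\epsilon)\big)sN\le CqN\eta^{-\gamma/\lceil q/2\rceil}\log^7(1/\eta).$$
The gain is at most $CJ^{d+1}\|U\|$.

The other sub-bands have $\max(i,i')>9G$. They fall into three groups.

*Nearby levels: $|i-i'|\le3G$.* Here $i>6G$, so at most $2^{-6Gd}N$ rows are involved. In a term $A^G[\lambda,\nu]B[\nu,\mu]$, the levels of $\nu$ and $\mu$ differ by at most $4G$. A row of $B$ has at most $C2^{4Gd}$ such non-zero entries, since the supports must overlap. Each row of the product thus involves at most $C2^{6Gd}$ terms, and this group has at most $CN$ entries. We append $q-1$ identity factors. The gain is at most $2J^2\|U\|$.

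*Coarse columns: $i'>i+3G$.* Fix $i$ and put $a=i+2G$. Let $U^G=\Psi A^G\Psi^*$. For $\lambda\in\Lambda_i$, the function $V(U^G)^*\psi_\lambda$ is supported within distance $C2^a$ of $x_\lambda$. Hence
$$M=\Phi_a^*V(U^G)^*\Psi_{\{i\}}\tag{4.4}$$
has $O(1)$ entries per column. By (4.3), the adjoint of the required part is a submatrix of $W_{a,J}M$. Factor $W_{a,J}$ by Lemma 4.3 and merge $M$ into the first factor. By (F3), the size is at most $CqtN_i$.

*Coarse rows: $i>i'+3G$.* Fix $i'$ and put $a=i'+2G$. The relevant rows of $A^G$ involve only columns of level greater than $a$. The required part therefore equals
$$A'\,W_{a,J}\,\big(\Phi_a^*V\Psi_{\{i'\}}\big)$$
for a submatrix $A'$ of $A^G$. The right matrix has $O(1)$ entries per column. Merge it into the first factor of $W_{a,J}$, and merge $A'$ into the last. These two factors are distinct because $q\ge2$. The last one now has at most $C2^{2Gd}tN_a=CtN_{i'}$ entries, so the size is at most $CqtN_{i'}$.

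In the last two groups, each of the at most $2J$ parts has gain at most $2J\|U\|$. Since $\sum_iN_i\le N$, rule (F1) gives the announced size and gain.

*Number of operations.* The sub-bands of $A$ are circulant, and their generators cost $O(N\log^2N)$ [12, Lemma 5.1]. The kernels in (4.1), their block transforms and the checks of Lemma 4.4 have the same expected total cost. Each sample costs $O(\log N)$.

The inner products between two given levels, with or without the weight $v$, cost $O(N)$ by direct summation. Each sparse product costs the number of terms counted above.

To obtain (4.4), color $\mathcal T_a$ periodically with $O(1)$ colors, so that the possible non-zero positions in any column of $M$ have distinct colors. Applying $M^*$ to the indicator of each color reveals all its entries. The sub-bands of $A^G$ are circulant, so one application costs $O(N\log^2N)$. Over all $i$, this amounts to $O(N\log^3N)$. ∎

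### 4.5 Lower bound in $N$

A $q$-factorization defines a graph with layers $0,\dots,q$ and one edge for each non-zero entry. We show that some level of outputs can always be separated from the inputs at low cost.

**Lemma 4.6.** *Consider such a graph with at most $S$ edges. Let $O_1,O_2,\dots$ be disjoint, possibly empty, subsets of its last layer, and let $C_1=\max(12,d)$. For every integer $t\ge1$, there are an index $r\ge1$, a subset $\mathcal Y$ of layer $0$ and a set $\mathcal X$ of inner vertices such that every path from layer $0$ to $O_r$ meets $\mathcal X\cup\mathcal Y$, and*
$$2^{rd}\le E_q(C_1t),\qquad\#\mathcal Y+2^{rd}\,\#\mathcal X\le S/t.$$

*Proof.* For $q=1$, one of $O_1,\dots,O_t$ receives at most $S/t$ edges. Take their origins for $\mathcal Y$, and $\mathcal X=\emptyset$.

Assume the result for $q$, and consider $q+1$ layers of edges. Define
$$D_j=E_{q+1}\big((C_1-6)t+2j\big),\qquad0\le j\le3t.$$
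Then $D_j\ge2^{(C_1-6)t}\ge3(C_1+1)t$. By (2.1),
$$3t\,E_q(3C_1tD_j)\le E_q(3C_1tD_j+3t)\le E_q(D_j^2)\le E_q(E_q(D_j))=D_{j+1}.\tag{4.5}$$

Choose $j<3t$ such that the vertices of layer 1 with in-degree in $(D_j,D_{j+1}]$ receive at most $S/(3t)$ edges in total. Call them *medium*. Call the vertices of layer 1 with smaller in-degree *light*, and those with larger in-degree *heavy*.

Apply the induction hypothesis to layers $1,\dots,q+1$, with parameter $3tD_j$. It gives $r$, $\mathcal X'$ and $\mathcal Y'$. By (4.5),
$$2^{rd}\le\frac{D_{j+1}}{3t}\le E_{q+1}(C_1t).$$

Let $\mathcal X$ consist of $\mathcal X'$ and the heavy vertices, of which there are at most $S/D_{j+1}$. Let $\mathcal Y$ consist of the predecessors of the medium vertices and of the light vertices of $\mathcal Y'$. A path to $O_r$ that avoids $\mathcal X'$ passes through $\mathcal Y'$, and so meets $\mathcal X\cup\mathcal Y$. Finally,
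$$\#\mathcal Y+2^{rd}\#\mathcal X\le\frac S{3t}+D_j\big(\#\mathcal Y'+2^{rd}\#\mathcal X'\big)+\frac{2^{rd}S}{D_{j+1}}\le\frac St.\qquad∎$$

*Proof of Theorem 3.2.* The kernel $u=\delta_0$ gives $A=\mathrm{Id}$, so Assumption 3.1 holds. Let $S$ be the size of $F$. Since $\Theta$ is orthogonal, $F$ is invertible. Every factor has rank at least $N$, and thus $S\ge qN$.

The low-pass filter $h$ satisfies $\sum_x(-1)^xh[x]=0$. Summation by parts gives
$$\|\Phi_1^*Vf\|_2\le C\|f(\cdot+(1,0,\dots,0))-f\|_2.$$
By (W2), there is a constant $i_0\ge1$ such that $\|\Phi_1^*V\psi_\lambda\|_2\le1/2$ at all levels $i>i_0$.

For such a level, consider the block $M_i=\Theta[\Lambda_i,\Lambda_1]$. It has norm at most 1, and its rows have squared norm at least $3/4$. By (W1), its columns have squared norm at most $C2^{-id}$.

Let $t=\lfloor(L_q(N)-1-i_0d)/C_1\rfloor$. If $t<1$, then $L_q(N)\le C$ and the bound $S\geq qN$ suffices. Otherwise, apply Lemma 4.6 with $O_r=\Lambda_{i_0+r}$, taken empty beyond level $J$. The resulting level $i=i_0+r$ is less than $J$, because
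$$2^{id}\le2^{i_0d}E_q(C_1t)\le E_q(C_1t+i_0d)<N.$$

Remove from $M_i$ the columns in $\mathcal Y$, and call the result $M'$. Each entry of the corresponding submatrix of $F$ is a sum over paths that meet $\mathcal X$. Grouping these paths by their first vertex in $\mathcal X$ shows that this submatrix has rank at most $\#\mathcal X$. Hence at most $\#\mathcal X$ singular values of $M'$ exceed $1/2$, and
$$\tfrac34\#\Lambda_i-C2^{-id}\#\mathcal Y\le\|M'\|_F^2\le\#\mathcal X+\tfrac14\#\Lambda_i.$$
Since $\#\Lambda_i\ge2^{-id}N$, we get
$$N/2\le2^{id}\#\mathcal X+C\#\mathcal Y\le CS/t.$$
Together with $S\ge qN$, this proves the theorem. ∎

*Proof of Corollary 3.1.* For fixed $q$, combine Theorems 3.1 and 3.2. For the upper bound with free $q$, take $q=\mathfrak a(N)$, for which $L_q(N)\le3$.

For the lower bound, (2.1) gives $E_{q+1}(t)\ge E_q(2^{t-1})\ge E_q(t+1)$ when $t\ge3$. With $L=L_q(N)$, it follows that $N\le E_q(L+3)\le E_{q+L}(3)$. Hence $q+L_q(N)\ge\mathfrak a(N)$ for every $q$. ∎

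### 4.6 Lower bound in $\eta$

For a matrix $T$, let $\vartheta_T(S)$ be the largest norm of a submatrix with at most $S$ rows and at most $S$ columns. We first show that a small stable factorization forces a small submatrix to have large norm. Cutting the product in the middle is what produces $\lceil q/2\rceil$.

**Lemma 4.7.** *Let $T$ be an $n\times n$ matrix with unit columns. Suppose that a $q$-factorization $F$ of size $sn$ and gain $\Gamma$ satisfies $\|T-F\|\le1/2$. Put $D=8s\Gamma\|T\|$ and $p=\lfloor q/2\rfloor$. Then $D\ge1$ and*
$$\Gamma\,D^{(q-2p)/2}\,\vartheta_T(D^p)\ge1/4.$$

*Proof.* We have
$$\operatorname{Re}\operatorname{tr}(T^*F)\ge n-\|T\|_F\|T-F\|_F\ge n/2.$$
At most $2sn/D$ rows and columns of the factors have more than $D$ entries. Set them to zero one at a time. No step increases the norm of a factor. Each step changes the product by a matrix of rank at most one and norm at most $\Gamma$, and so changes the trace by at most $\Gamma\|T\|$. The new product $F'$ therefore satisfies $|\operatorname{tr}(T^*F')|\ge n/4$. In particular $F'\ne0$, so $D\ge1$.

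Write $F'=XZY$, where $X$ and $Y$ each contain $p$ factors. The matrix $Z$ is the middle factor if $q$ is odd and the identity otherwise. The columns $x_a$ of $X$ and the rows $y_b$ of $Y$ have at most $D^p$ entries. Consequently,
$$\frac n4\le\vartheta_T(D^p)\sum_{a,b}|Z[a,b]|\,\|x_a\|_2\|y_b\|_2\le\vartheta_T(D^p)\,\big\|\,|Z|\,\big\|\,\|X\|_F\|Y\|_F,$$
where $|Z|$ is the entrywise modulus.

Since $X$ has $n$ rows and $Y$ has $n$ columns, $\|X\|_F\|Y\|_F\le n\|X\|\|Y\|$. If $q$ is odd, the rows and columns of $Z$ have $\ell^1$ norm at most $\sqrt D\|Z\|$, and Schur's test gives $\|\,|Z|\,\|\le\sqrt D\|Z\|$. If $q$ is even, $\|\,|Z|\,\|=1$. ∎

Random filters have no such submatrices. The proof follows the chaining method of [20, 13].

**Lemma 4.8.** *Let $R$ be a power of two with $2\le R\le2^{J-2}$, and let $\ell=\log R$. There are signs $\varepsilon_z$, $z\in[0,R)^d$, such that the convolution $T$ on $\mathcal T_1$ with kernel $R^{-d/2}\sum_z\varepsilon_z\delta_z$ satisfies*
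$$\|T\|\le C\ell,\qquad\vartheta_T(S)\le C\ell^3\sqrt{S/R^d}\quad\text{for all }S\ge1.$$

*Proof.* Choose independent uniform signs. The grid argument of Lemma 4.4 gives $\mathbb E\|T\|\le C\sqrt\ell$.

Fix $S\le R^d$. Split an input vector along the cubes of side $R$. The image of each piece lies in a cube of side $2R$, and each point belongs to at most $2^d$ of these larger cubes. By translation invariance and the Cauchy–Schwarz inequality,
$$\vartheta_T(S)\le2^{d/2}R^{-d/2}\sup_{x,y}\zeta_{x,y},\qquad\zeta_{x,y}=\sum_{z\in[0,R)^d}\varepsilon_z\sum_lx[l]\,y[l-z].$$
Here $x$ and $y$ range over the real unit vectors on $(\mathbb Z/2R\mathbb Z)^d$ with at most $S$ entries.

By Parseval's identity, the coefficient vectors of $\zeta_{x,y}$ and $\zeta_{x',y'}$ differ in $\ell^2$ by at most
$$\Delta=\|\hat x-\hat x'\|_\infty+\|\hat y-\hat y'\|_\infty.$$
The increments of $\zeta$ are thus sub-Gaussian for the distance $\Delta$. They are also always bounded by $R^{d/2}\Delta$.

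Since $\|x\|_1\le\sqrt S$, Lemma 4.4 approximates $\hat x$ within $\tau$ using $r=\lceil CS\ell/\tau^2\rceil$ samples. These have at most $(2(2R)^d+1)^r$ possible outcomes. The logarithm of the covering number at radius $\tau\le4\sqrt S$ is therefore at most $CS\ell^2/\tau^2$.

Dudley's chaining bound, stopped at the radius $R^{-d/2}$, gives
$$\mathbb E\sup_{x,y}\zeta_{x,y}\le C+C\int_{R^{-d/2}}^{4\sqrt S}\frac{\sqrt S\,\ell}{\tau}\,d\tau\le C\sqrt S\,\ell^2.$$
Summing over the $d\ell+1$ powers of two $S\le R^d$, we obtain
$$\mathbb E\Big[\frac{\|T\|}{\ell}+\sum_S\frac{R^{d/2}\,\vartheta_T(S)}{\ell^3\sqrt S}\Big]\le C.$$
Fix signs for which the bracket is at most $C$. Other values $S\le R^d$ follow by monotonicity, and larger ones from $\vartheta_T(S)\le\|T\|$. ∎

*Proof of Theorem 3.3.* With $R$ and the signs as in Lemma 4.8, define
$$u=c_0R^{-d-\alpha}\sum_{z\in[0,R)^d}\varepsilon_z\delta_{2z}.$$

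*Smoothness.* For $\lambda\in\Lambda_i$, $\mu\in\Lambda_{i'}$ and $x\in\Omega$, Assumption 3.2 gives
$$|\langle\psi_\mu(\cdot-x),\psi_\lambda\rangle|\le C2^{-\beta|i-i'|}.$$
This is trivial for $i=i'$. Otherwise, the discrete inner product equals that of the periodized continuous wavelets, and it factors over the coordinates. In a coordinate where the finer function has vanishing moments, subtracting a Taylor polynomial from the coarser one gives $C2^{-(1/2+\alpha)|i-i'|}$. Each other coordinate contributes $C2^{-|i-i'|/2}$.

Put $\rho=\min(R,2^{\max(i,i')})$. At most $C\rho^d$ values of $z$ contribute to $A[\lambda,\mu]$. None does unless
$$1+2^{-\max(i,i')}|x_\lambda-x_\mu|\le CR/\rho.$$
Since $R^{-d-\alpha}\rho^d(R/\rho)^{d+\alpha}=\rho^{-\alpha}\le1$, we get $\|u\|_\alpha\le Cc_0$. Fix a constant $c_0\le4^{-\beta}$ for which $\|u\|_\alpha\le1$.

*Choice of $R$.* Take the largest power of two with $c_0R^{-\beta}\ge2\eta$. The conditions on $\eta$ ensure $2\le R\le2^{J-2}$. Moreover, $R^d\ge c\eta^{-\gamma}$ and $\ell\le C\log(1/\eta)$.

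*Reduction to $T$.* On each coset of $2\Omega$, the operator $U$ acts as $c_0R^{-\beta}T$. Hence $\|U\|=c_0R^{-\beta}\|T\|$. Translation by $2z$ sends $\psi^e_{1,l}$ to $\psi^e_{1,l+z}$. For any $e\ne0$, the sub-band $(\Psi_1^e)^*U\Psi_1^e$ of $\Theta$ therefore equals $c_0R^{-\beta}T$.

Restrict $F$ to this sub-band and divide by $c_0R^{-\beta}$. We obtain a $q$-factorization within $1/2$ of $T$. Its size, written $sN_1$, is at most that of $F$. Its gain satisfies
$$1/2\le\Gamma\le\kappa\|T\|\le C\kappa\ell.$$

Lemmas 4.7 and 4.8 give $D^{\lceil q/2\rceil}\ge R^d/(C\Gamma^2\ell^6)$, where we may take $C\ge4$. The denominator is then at least 1, so
$$s=\frac D{8\Gamma\|T\|}\ge\frac{R^{d/\lceil q/2\rceil}}{C\Gamma^3\ell^7}\ge\frac{c\,\eta^{-\gamma/\lceil q/2\rceil}}{\kappa^3\log^{10}(1/\eta)}.$$
Since $N_1=2^{-d}N$, the theorem follows. ∎
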